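\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks
\begin{document}

\title{Timely-Throughput with Arbitrary Predictors under a Hard Capacity: A Square-Root Approximation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server that acts on forecasts can deliver packets before they are requested, but each such transmission takes capacity from other packets. In this work, we consider a single server that sends at most $C$ packets per slot over unreliable channels, with finitely many resource levels and an expected resource budget. Traffic, forecasts and channel states may have any joint law that the scheduler cannot influence and can sample conditionally on the past. Given these, transmissions succeed independently. For each fixed $\epsilon>0$, we construct an online policy that obtains a fraction $1-1/\sqrt{8C}-\epsilon$ of the optimal weighted timely-throughput, up to an inverse-polynomial additive error. Its running time is polynomial in the horizon, the numbers of packets and levels, and the peak-to-average resource ratio. The order of this loss is optimal: there is a constant $c_0>0$ such that, for every fixed $C$, no polynomial-time policy guarantees $1-c_0/\sqrt C$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Correlated prediction errors alone create this barrier, and so do failures on time-varying channels alone. The positive result extends to the long-run Markov model of Chen and Huang, where we show that truncating the average-constrained optimum can lose an arbitrarily large factor at every capacity.
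\end{abstract}

\section{Introduction}
Video, remote control and delivery services share a basic requirement: an item is useful only if it arrives on time. The corresponding performance measure is timely-throughput, which counts the packets delivered by their deadlines \cite{hou,singh}. Many of these services also forecast their demand and serve part of it in advance, and such proactive service is known to reduce outage and delay \cite{tadrous,huang}.

Chen and Huang \cite{chen} brought the two subjects together. In their model, arrivals are i.i.d., channels are Markov, and a predictor is described by a true-positive rate and a false-negative rate. When the only constraint is on average resource use, one Lagrange multiplier separates the problem into a small dynamic program for each packet. They also consider a hard limit of $C$ transmissions per slot, and propose to meet it by truncating the resulting policy.

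Two difficulties remain. First, a real server does have a hard limit, and it does not average out as the server grows. One good channel state, or one alarming forecast, can make thousands of packets want the same slot. Second, a real predictor is more than a pair of error rates. It revises its forecasts, errs about timing, and makes the same mistake for many users at once. In this paper, we ask \emph{how much of the timely-throughput that a given predictor makes possible can be collected by an efficient scheduler under a hard capacity}. We find that the worst-case answer is $1-\Theta(1/\sqrt C)$ for each fixed $C$, provided that the system can be simulated and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

Several lines of work bear on this question. Singh and Kumar \cite{singh} introduced the packet-level decomposition and proved truncation asymptotically optimal in an i.i.d.\ setting without prediction. For general Markov traffic and fading, Tsanikidis and Ghaderi \cite{tsan} obtain an efficiency ratio of $N/(2N-1)$ for $N$ collocated links, without knowing the statistics. Online stochastic matching with independent arrivals is hard to approximate arbitrarily well against the best online policy \cite{ppsw}, and admits ratios $1-1/\mathrm e$ \cite{bdl} and $0.678$ \cite{bdpsw}. The ratio $0.5115$ is obtained in \cite{bkps} when arrivals have capacities and matches may fail. These matching models allow slot-dependent rewards, which ours does not, and their analyses rely on independence across time.

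Our approach is closest to \cite{brown}, \cite{cetin} and \cite{bdpsw}. Brown and Zhang \cite{brown} showed that, for subproblems sharing a random signal, a relaxation conditioned on the signal history is asymptotically tight. The exact relaxation has variables for every history. Cetin, Chen and Goldberg \cite{cetin}, and independently Zhang and Jaillet \cite{jaillet}, showed that gradient iterates for programs of this size can be evaluated on demand by recursive simulation. We use both ideas. The guarantee in \cite{cetin}, however, is an additive error $\epsilon T$ over $T$ slots, for programs with sparse columns. Here, retransmissions put one variable in up to $T$ constraints, and false alarms or poor channels can make the optimum much smaller than $\epsilon T$. Our main technical step is to reach \emph{relative} error $\epsilon$ with a recursion depth that depends only on $\epsilon$. We then round by adapting the pivotal sampling scheme of \cite{bdpsw}.

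The paper makes the following contributions.

(i) For any exogenous law of traffic, forecasts and channels that can be sampled conditionally, we give a policy with ratio $1-1/\sqrt{8C}-\epsilon$ and inverse-polynomial additive error. It runs in polynomial time for fixed $\epsilon$ (Theorem~\ref{thm:main}). No bound on mixing times, success probabilities or prediction accuracy is needed. The ratio is about $0.646$ for $C=1$ and $3/4$ for $C=2$.

(ii) We prove that, for every fixed $C$, a ratio of $1-c_0/\sqrt C$ in this general model would imply $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:hard}). This holds for reliable channels with correlated prediction errors. It also holds for perfect prediction with unreliable time-varying channels.

(iii) For the model of \cite{chen} with finitely many resource levels, we show that truncation has no positive worst-case ratio at any $C$ (Proposition~\ref{prop:trunc}), while the guarantee in (i) holds for the long-run objective (Corollary~\ref{coro:markov}). To our knowledge, no efficient policy was known for that model whose ratio tends to one with $C$ uniformly over instances.

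Section~\ref{sec:model} gives the model. Section~\ref{sec:plan} introduces the relaxation and solves it. Section~\ref{sec:cap} enforces the hard capacity, Section~\ref{sec:hard} gives the converse, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}
A single server operates in slots $t=1,\dots,T$. There are $J$ \emph{potential} packets, each of which may or may not turn out to be requested.

\subsection{The Traffic and Prediction Model}
At the start of slot $t$ the server observes a signal $\omega_t$, which contains the new arrivals, channel states and forecasts. Signals take values in a finite set, possibly of exponential size. The path $\omega=(\omega_1,\dots,\omega_T)$ has an arbitrary law that is not affected by scheduling.

Packet $j$ has a value $W_j\in[0,1]$, which is a function of the whole path. Typically $W_j$ is the weight of its user if the packet is requested, and $0$ if it is a false alarm. The server may have to transmit the packet before it knows $W_j$.

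The law is available through a \emph{simulator}. Given a history $\omega_{1:t}$ with $t\ge0$, the simulator returns an independent sample of the remaining path from its conditional law.

\subsection{The Service Model}
In each slot, the server selects at most $C$ undelivered packets, where $C\ge1$ is an integer. It assigns each a resource level from a finite set $\cE\subset(0,e_{\max}]$. A transmission of packet $j$ at level $e$ in slot $t$ succeeds with probability $\zeta_{tj}(e)\in[0,1]$, a function of $\omega_{1:t}$. Given $\omega$, the transmissions are independent trials, and their outcomes are known before the next slot.

Prediction windows and deadlines are expressed by setting $\zeta_{tj}(e)=0$ before packet $j$ can be served and after it has expired. We assume that $\zeta$ and $W$ can be read from the signals.

\subsection{System Objective}
A policy $\pi$ acts on the signals and outcomes seen so far, and may randomize. Its weighted timely-throughput is
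\[
\Phi(\pi)=\E\sum_{j}W_j\,\mathbf 1\{j\text{ is delivered}\}.
\]
The policy is \emph{feasible} if it respects the capacity in every slot and its expected total resource use is at most $B\in(0,\infty]$. Expectations include the policy's own randomness. We write $\Phi^*$ for the maximum of $\Phi$ over feasible policies, with no limit on computation. We also write $\kappa=\max\{1,CTe_{\max}/B\}$ for the peak-to-average resource ratio.

\subsection{Model Discussion}\label{sec:disc}
To recover the system of \cite{chen} on a finite horizon, create $A_{\max}$ potential packets for each user $n$ and each slot. Let $\omega_t$ list the channel states $S_n(t)$, the arrivals in slot $t$, and the forecasts for slot $t+D_n$. A requested packet of user $n$ has value $\beta_n/\beta_{\max}$, where $\beta_n$ is the user's weight. Its success probability is $\zeta_n(S_n(t),e)$ during the $\tau_n$ slots from its arrival. Every packet that is predicted to arrive also has this success probability during the preceding $D_n$ slots.

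In \cite[Sec.~V-B]{chen}, the problem is first solved without the capacity, and packets scheduled in excess of $C$ are discarded. This policy is stated there to be asymptotically optimal, with the proof omitted. The next example shows that the statement fails if traffic, budget and capacity grow together while the users stay fixed. It does not concern a scaling with many independent users.

\begin{prop}\label{prop:trunc}
For all integers $C\ge1$ and $h\ge2$, the model of \cite{chen} has a one-user instance in which the truncated policy obtains at most a fraction $2/h$ of the optimum under capacity $C$.
\end{prop}
\begin{proof}
Let $hC$ packets arrive in each slot, each with one transmission opportunity and no prediction. The only level is $1$, and the budget is $C$ per slot. Independently in each slot, the success probability is $1$ with probability $1/h$, and is $1/2$ otherwise. Without the capacity, an optimal policy spends the whole budget in the good slots, so its truncation has throughput at most $C/h$. Sending $C$ packets in every slot is feasible and gives at least $C/2$.
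\end{proof}

\section{Scheduling by Conditional Decomposition}\label{sec:plan}
Proposition~\ref{prop:trunc} shows that the load on the server cannot be averaged over the signals. We therefore average it only over the transmission outcomes.

\subsection{The Relaxed Problem}
Let $\cF_t$ be generated by $\omega_{1:t}$ and by the random seeds used for planning up to slot $t$. The seeds are independent of $\omega$, and $\cF_t$ contains no transmission outcomes. A \emph{plan} is a process $x=(x_{tje})$ such that $x_t$ is $\cF_t$-measurable and lies in
\[
\cP=\Big\{y\ge0:\ \sum_e y_{je}\le1\ \text{ for all } j,\quad \sum_{j,e}y_{je}\le C\Big\}.
\]
Put $z_{tj}(x)=\sum_e\zeta_{tj}(e)x_{tje}$. The \emph{load} of packet $j$ is $\ell_{tj}(x)=\sum_{t'\le t}z_{t'j}(x)$, and we write $\ell_j=\ell_{Tj}$. A plan is \emph{admissible} if, on every path,
\begin{equation}\label{eq:adm}
\sum_e x_{tje}\le1-\ell_{t-1,j}(x)\qquad\text{for all }t,j.
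\end{equation}
This implies $\ell_j(x)\le1$. The reward and cost of a plan are
\[
R(x)=\E\sum_jW_j\ell_j(x),\qquad c(x)=\E\sum_{t,j,e}e\,x_{tje}.
\]
Let $R^*$ be the largest reward of an admissible plan with $c(x)\le B$. Averaging over the seeds shows that $R^*$ is the value of a finite linear program. It is attained by a plan $x^*$ that uses no seeds.

\begin{lemma}\label{lem:relax}
$\Phi^*\le R^*$.
\end{lemma}
\begin{proof}
Given a feasible policy, let $x_{tje}$ be the probability, conditional on $\omega$, that it sends $j$ at level $e$ in slot $t$. This depends only on $\omega_{1:t}$, and $x_t\in\cP$. The conditional probability that $j$ is delivered by slot $t$ is $\ell_{tj}(x)$. Only undelivered packets are sent, so \eqref{eq:adm} holds. The reward and cost of $x$ equal those of the policy.
\end{proof}

\subsection{The Single Packet Function}
We replace the $T$ constraints \eqref{eq:adm} of a packet by one smooth concave function. The idea is to read $x_{tje}$ as an allowance. The packet uses its allowances in decreasing order of success probability, up to the probability that it is still undelivered.

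Fix $\delta\in(0,1/4]$. Let $Q$ have the symmetric triangular density on $[1-\delta,1]$, and define the smoothed minimum
\[
m(X,s)=\E_Q\min\{X,Qs\},\qquad s>0.
\]
For a fixed path $\omega$ and packet $j$, set $X_t(u)=\sum_e x_{tje}\mathbf 1\{\zeta_{tj}(e)>u\}$ for $u\in[0,1]$. Then $\int_0^1X_t(u)\,du=z_{tj}(x)$. Define
\begin{equation}\label{eq:rec}
s_0=1,\qquad s_t=s_{t-1}-\int_0^1m(X_t(u),s_{t-1})\,du,\qquad G_j(x)=m(1-s_T,\,1-\delta).
\end{equation}
The integral is a sum of at most $|\cE|$ terms, so $G_j$ and its gradient are easy to evaluate. Write $\psi(\ell)=\ell+\ell^2$.

\begin{lemma}\label{lem:G}
Fix $\omega$, and let $x,d\in\cP^T$.
\begin{enumerate}[(i)]
\item $G_j$ is concave and twice continuously differentiable, with partial derivatives in $[0,1]$.
\item If $x$ satisfies \eqref{eq:adm}, then $G_j((1-\delta)^2x)=(1-\delta)^2\ell_j(x)$.
\item One can compute slot by slot a \emph{trimmed} version $0\le\tilde x\le x$ that satisfies \eqref{eq:adm} and has $\ell_j(\tilde x)\ge G_j(x)$ for all $j$.
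\item For $\gamma\in[0,1]$,
\[
G_j(x+\gamma(d-x))\ge G_j(x)+\gamma\nabla G_j(x)\cdot(d-x)-\frac{5\gamma^2}{\delta^2}\big[\psi(\ell_j(x))+\psi(\ell_j(d))\big].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{apd:G}.
\end{proof}

\begin{remark}
The error term in (iv) does not involve $T$, and it vanishes with the load of the packet. The first property keeps the number of iterations constant. The second lets us compare the total error with $R^*$, however many potential packets there are.
\end{remark}

\subsection{Computing a Near-Optimal Plan}\label{sec:iter}
Fix a resource price $\lambda\ge0$ and a step size $\gamma$. Start with $x^0=0$. Given $x^i$, build a plan $d^i$ forward in time from the indices
\begin{equation}\label{eq:index}
I^i_{tje}=\E\Big[W_j\Big(\frac{\partial G_j}{\partial x_{tje}}(x^i)-2\delta\,\zeta_{tj}(e)\big(1+\ell_{t-1,j}(d^i)\big)\Big)\,\Big|\,\cF_t\Big]-\lambda e .
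\end{equation}
In slot $t$, the following steps are carried out for $i=0,\dots,k-1$ in turn.
\begin{enumerate}[(a)]
\item Draw $M$ continuations of $\omega_{1:t}$. Extend $x^i$ along each of them by running iterations $0,\dots,i-1$ from their current states, with fresh seeds. Let $\hat I^i_t$ be the resulting sample-mean estimate of \eqref{eq:index}.
\item Let $d^i_t$ maximize $\hat I^i_t\cdot y$ over $y\in\cP$. That is, give each packet its best level, and take up to $C$ packets with the largest positive indices.
\item Set $x^{i+1}_t=(1-\gamma)x^i_t+\gamma d^i_t$.
\end{enumerate}

Without the term containing $2\delta$, this would be the Frank--Wolfe method \cite{fw}, evaluated recursively as in \cite{cetin,jaillet}. That term charges a packet for the load it has received \emph{earlier in the same iteration}, in the spirit of multi-pass water-filling \cite{kapralov}. It keeps many slots from choosing the same packet, and so pays for the error in Lemma~\ref{lem:G}(iv). It uses only the past, so it adds no recursion depth.

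\begin{theorem}\label{thm:plan}
For $\epsilon,\xi\in(0,1)$, one can compute online an admissible plan $x$ with $c(x)\le B$ and $R(x)\ge(1-\epsilon)R^*-\xi$. The number of simulator calls and arithmetic operations is at most
\begin{equation}\label{eq:time}
\kappa^2\,\big(2TJ|\cE|/\xi\big)^{O(\epsilon^{-3}\log(2/\epsilon))}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{apd:plan}. It also specifies the parameters and explains how the prices are chosen.
\end{proof}

\section{The Hard Capacity Constraint}\label{sec:cap}
\subsection{The Scheduling Policy}
We now turn an admissible plan $x$ into a policy. The tool is \emph{pivotal sampling} \cite{deville,srini}, which rounds an ordered vector $p\in[0,1]^J$ to a random $Y\in\{0,1\}^J$. Take the first two fractional coordinates. Keeping their sum fixed, move to one of the two extreme pairs in $[0,1]^2$, with probabilities that preserve the means. Repeat, and round a last fractional coordinate by a coin with the same mean.

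The policy keeps a flag $A_j$ for each packet, initially $1$. In slot $t$, put
\[
X_j=\sum_ex_{tje},\qquad u_j=\frac{X_j}{1-\ell_{t-1,j}(x)}\in[0,1],\qquad \bar\zeta_j=\frac{z_{tj}(x)}{X_j},
\]
with $0/0=0$. The server then acts as follows.
\begin{enumerate}[(a)]
\item Estimate $w_{tj}=\E[W_j\mid\omega_{1:t}]$ by the mean $\hat w_{tj}$ of $M'$ samples. Order the packets by decreasing $\hat w_{tj}\bar\zeta_j$.
\item Apply pivotal sampling to $(u_jA_j)_j$ in this order. Each selected packet independently draws level $e$ with probability $x_{tje}/X_j$.
\item Transmit the first $C$ selected packets, or all of them if there are fewer. For each remaining selected packet, toss a private coin with the success probability of its level.
\item Set $A_j=0$ after a successful transmission or a successful coin toss.
\end{enumerate}
A packet with $A_j=1$ is undelivered, so these actions are valid. Ordered pivotal sampling, the discarding of unserved proposals, and the analysis through a variance bound come from \cite{bdpsw}, where the capacity is one and arrivals are independent.

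\begin{theorem}\label{thm:round}
For every admissible plan $x$, this policy $\pi$ has expected resource use at most $c(x)$, and
\[
\Phi(\pi)\ge\Big(1-\frac1{\sqrt{8C}}\Big)R(x)-\frac{TJ}{\sqrt{M'}}.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{apd:round}.
\end{proof}

\begin{remark}
Selecting packets independently would give the usual factor $1-C^C\mathrm e^{-C}/C!$ \cite{yan}. The factor above is larger for every $C$, since $C^C\mathrm e^{-C}/C!\ge1/(\mathrm e\sqrt C)$ and $\mathrm e<\sqrt8$.
\end{remark}

\subsection{The Timely-Throughput Guarantee}
We can now state the main result.

\begin{theorem}\label{thm:main}
Consider any instance of the model in Section~\ref{sec:model}, and let $\epsilon,\xi\in(0,1)$. There is a feasible policy $\pi$, which accesses the law only through the simulator and has complexity \eqref{eq:time}, such that
\[
\Phi(\pi)\ge\Big(1-\frac1{\sqrt{8C}}-\epsilon\Big)\Phi^*-\xi .
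\]
The same bound holds with $R^*$ in place of $\Phi^*$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:plan} with $\xi/2$, then Theorem~\ref{thm:round} with $M'=\lceil(2TJ/\xi)^2\rceil$, and use Lemma~\ref{lem:relax}.
\end{proof}

\begin{remark}
The parameter $\xi$ does not appear in the exponent of \eqref{eq:time}. The additive term can therefore be absorbed into $\epsilon$ whenever an inverse-polynomial lower bound on $\Phi^*$ is known. Simulating $\pi$ also estimates the best timely-throughput that a given predictor allows, to the same factor. The exponent in \eqref{eq:time} is large, and we make no claim about practical running time.
\end{remark}

The next corollary treats the long-run problem of \cite{chen}, with $N$ users and a budget $\bar B>0$ per slot.

\begin{coro}\label{coro:markov}
Consider the model of \cite{chen} with finitely many resource levels, stationary Markov channels, and forecast--arrival pairs that are i.i.d.\ over slots and independent of the channels. Let $\phi_C^*$ be the optimal long-run weighted timely-throughput under the budget and capacity $C$, and let $L=\max_n(\tau_n+D_n)$. For $\epsilon,\xi\in(0,1)$, there is a policy that meets both constraints and obtains at least
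\[
\Big(1-\frac1{\sqrt{8C}}-\epsilon\Big)\phi^*_C-\xi\beta_{\max}.
\]
For fixed $\epsilon$, its number of samples and operations per slot is polynomial in $N$, $A_{\max}$, $L$, $|\cE|$, $1/\xi$ and $Ce_{\max}/\bar B$.
\end{coro}
\begin{proof}
Let $T=\lceil2L/\epsilon\rceil$. Form an instance as in Section~\ref{sec:disc} from a frame of $T$ slots, with budget $\bar BT$. Keep only the potential packets whose whole service interval lies in the frame.

Take a feasible long-run policy with throughput $\phi$, and restrict it to one such frame. Its transmission probabilities, conditional on the signals of the frame, form an admissible plan as in Lemma~\ref{lem:relax}. They are adapted because, given the frame's signals so far, its future signals are independent of everything else the policy has seen. Average these plans over the frames starting at $1,\dots,t_0$, and let $t_0\to\infty$. Apart from boundary terms, each slot lies in $T$ frames and each service interval lies in at least $T-L$. A limit point is therefore admissible, has cost at most $\bar BT$, and has reward at least $(T-L)\phi/\beta_{\max}$.

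Hence $R^*\ge(1-\epsilon/2)T\phi_C^*/\beta_{\max}$. Now apply Theorem~\ref{thm:main}, with $\epsilon/2$, in consecutive frames.
\end{proof}

\section{Limits of Efficient Scheduling}\label{sec:hard}
The term of order $1/\sqrt C$ arose from rounding one particular relaxation. We now show that every efficient method loses a term of this order, even in comparison with a policy that has the same capacity and the same forecasts.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c_0>0$ with the following property. Fix any $C\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized policy with running time polynomial in $T$, $J$ and $1/\xi$ guarantees
\[
\Phi(\pi)\ge\Big(1-\frac{c_0}{\sqrt C}\Big)\Phi^*-\xi .
\]
This holds with one resource level, no budget, unit value for every requested packet, and an explicitly given polynomial-time simulator, in each of the following cases.
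\begin{enumerate}[(A)]
\item \emph{Imperfect prediction.} Transmissions never fail, and every request has a deadline of two slots. The only uncertainty is which packets are requested, and prediction errors may be correlated.
\item \emph{Perfect prediction.} All requests and all the time-varying success probabilities are known in advance. The only uncertainty is which transmissions succeed.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{apd:hard}.
\end{proof}

If both kinds of uncertainty are removed, these instances become bipartite matching problems with slot capacities, and can be solved exactly. Our reductions amplify a constant gap into a square-root deviation. Related hardness results are known for discrepancy \cite{cnn} and multi-coverage \cite{barman}. The hard instances are not of the stationary, independent kind in Corollary~\ref{coro:markov}, and we claim no hardness for that subclass.

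Theorems~\ref{thm:main} and~\ref{thm:hard} together answer the question in the introduction.

\begin{coro}
For fixed $C$, let $\alpha_C$ be the supremum of all $\alpha$ such that $\alpha\Phi^*-\xi$ can be guaranteed in the model of Section~\ref{sec:model} in time polynomial in $T$, $J$, $|\cE|$, $\kappa$ and $1/\xi$. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then
\[
\frac{c_0}{\sqrt C}\le1-\alpha_C\le\frac1{\sqrt{8C}}\qquad\text{for every }C\ge1.
\]
\end{coro}

\section{Conclusion}\label{sec:conc}
We studied predictive scheduling at a single server with a hard capacity, for any exogenous law of traffic, forecasts and channels that can be simulated conditionally. For each fixed $C$, a polynomial-time policy collects all but an $O(1/\sqrt C)$ fraction of the optimal timely-throughput, up to a small additive error. This order cannot be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We have not determined the best constant in the square-root term, or the best dependence of the running time on $\epsilon$.

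\appendices
\section{Proof of Lemma~\ref{lem:G}}\label{apd:G}
Write $m(X,s)=s\,g(X/s)$, where $g(v)=\E\min\{v,Q\}$. Then $-g''$ is the density of $Q$. It is continuous, is at most $2/\delta$, and vanishes outside $[1-\delta,1]$. The function $m$ is concave, its partial derivatives $m_X$ and $m_s$ lie in $[0,1]$, and
\begin{equation}\label{eq:m}
m(X,s)\le\min\{X,(1-\delta/2)s\},\qquad m(X,s)=X\ \text{ if }X\le(1-\delta)s .
\end{equation}
In particular, $(\delta/2)s_{t-1}\le s_t\le s_{t-1}$, so every $s_t$ is positive. Put $h(y)=m(y,1-\delta)$, so that $G_j=h(1-s_T)$.

(Part (i)) The map $(X(\cdot),s)\mapsto s-\int_0^1 m(X(u),s)\,du$ is convex, and is nondecreasing in $s$. Since $X_t$ is linear in $x$, induction shows that $s_t$ is convex in $x$. As $h$ is concave and nondecreasing, $G_j$ is concave. It is twice continuously differentiable because $g$ is and every $s_t>0$. By the chain rule, $\partial G_j/\partial x_{tje}$ is the product of $h'$, of $\int_0^{\zeta_{tj}(e)}m_X\,du$, and of the factors $1-\int_0^1 m_s\,du$ for the later slots. All of these lie in $[0,1]$.

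(Part (ii)) Run \eqref{eq:rec} on $x^\circ=(1-\delta)^2x$, and suppose that $s_{t-1}=1-\ell_{t-1,j}(x^\circ)$. By \eqref{eq:adm},
\[
X_t(u)\le(1-\delta)^2\big(1-\ell_{t-1,j}(x)\big)\le(1-\delta)s_{t-1}.
\]
So \eqref{eq:m} gives $s_t=1-\ell_{tj}(x^\circ)$, and by induction this holds for all $t$. Finally, $\ell_j(x^\circ)\le(1-\delta)^2$, and $h$ is the identity in that range.

(Part (iii)) In slot $t$, list the levels $e_1,e_2,\dots$ by decreasing $\zeta_{tj}(e)$. Let $S_i=\sum_{r\le i}x_{tje_r}$, and set
\[
\tilde x_{tje_i}=m(S_i,s_{t-1})-m(S_{i-1},s_{t-1})\in[0,x_{tje_i}].
\]
For every $u$, the levels with $\zeta_{tj}(e)>u$ form a prefix of the list, and the sum of $\tilde x$ over that prefix is $m(X_t(u),s_{t-1})$. Integrating over $u$ gives $z_{tj}(\tilde x)=s_{t-1}-s_t$, so $\ell_{tj}(\tilde x)=1-s_t$. By \eqref{eq:m}, $\sum_e\tilde x_{tje}\le s_{t-1}$, which is \eqref{eq:adm}, and $G_j(x)\le1-s_T$.

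(Part (iv)) Evaluate \eqref{eq:rec} at $x+\theta(d-x)$ for $\theta\in[0,1]$, and let dots denote derivatives in $\theta$. Then $\ddot X_t=0$ and $|\dot X_t(u)|\le1$. Also,
\[
\Delta:=\sum_t\int_0^1|\dot X_t(u)|\,du\le\ell_j(x)+\ell_j(d).
\]
Differentiating once gives $|\dot s_t|\le|\dot s_{t-1}|+\int_0^1|\dot X_t|\,du$, and hence $|\dot s_t|\le\Delta$. With $v=X_t(u)/s_{t-1}$, differentiating twice gives
\begin{equation}\label{eq:second}
\ddot s_t=\Big(1-\int_0^1m_s\,du\Big)\ddot s_{t-1}+\int_0^1\frac{|g''(v)|}{s_{t-1}}\big(\dot X_t-v\dot s_{t-1}\big)^2du .
\end{equation}

If $s_T\le\delta$, then $h'$ and $h''$ vanish at $1-s_T$, so $\ddot G_j=0$. Suppose that $s_T>\delta$, so that $s_t>\delta$ for all $t$. The last integrand in \eqref{eq:second} vanishes unless $v\in[1-\delta,1]$. Let $b_t$ be the measure of the set of such $u$. On this set the square is at most $2|\dot X_t|+2\Delta^2$, and $m(X_t(u),s_{t-1})\ge(1-\delta)s_{t-1}$. The latter bound gives $(1-\delta)s_{t-1}b_t\le s_{t-1}-s_t$. Consequently,
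\[
\sum_t\frac{b_t}{s_{t-1}}\le\frac1{1-\delta}\sum_t\frac{s_{t-1}-s_t}{s_{t-1}^2}\le\frac1{1-\delta}\sum_t\Big(\frac1{s_t}-\frac1{s_{t-1}}\Big)\le\frac1\delta .
\]
Summing \eqref{eq:second}, we obtain
\[
0\le\ddot s_T\le\frac2\delta\Big(\frac{2\Delta}\delta+\frac{2\Delta^2}\delta\Big)=\frac{4\psi(\Delta)}{\delta^2}.
\]
Since $|h''|\le2/(\delta(1-\delta))\le\delta^{-2}$,
\[
-\ddot G_j=h'\ddot s_T+|h''|\dot s_T^2\le\frac{5\psi(\Delta)}{\delta^2}\le\frac{10}{\delta^2}\big[\psi(\ell_j(x))+\psi(\ell_j(d))\big].
\]
Taylor's formula gives (iv). \hfill$\square$

\section{Proof of Theorem~\ref{thm:plan}}\label{apd:plan}
Replace $B$ by $\min\{B,CTe_{\max}\}$, and rescale the resource so that $B=1$. Every plan then uses at most $\kappa$ on every path. Set
\[
\delta=\frac\epsilon7,\qquad \nu=\frac\xi6,\qquad \gamma=\frac{\delta^3}{40},\qquad k=\Big\lceil\frac2\gamma\ln\frac1\delta\Big\rceil,\qquad M=\Big\lceil\Big(\frac{T^2J|\cE|}\nu\Big)^2\Big\rceil .
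\]

\emph{Step 1: one iteration.} Fix $\lambda\ge0$, and define
\[
H(x)=\E\sum_jW_jG_j(x)-\lambda c(x),\qquad \Psi(x)=\E\sum_jW_j\psi(\ell_j(x)).
\]
The functional $H$ is concave and $\Psi$ is convex. Let $H'(x;y)$ denote the derivative of $H$ at $x$ in direction $y$, which is linear in $y$. Put $x^\circ=(1-\delta)^2x^*$. By Lemma~\ref{lem:G}(ii),
\begin{equation}\label{eq:comp}
H(x^\circ)\ge(1-2\delta)R^*-\lambda .
\end{equation}

Write $x=x^i$ and $d=d^i$. Different slots and iterations use independent seeds, and $x^i$ uses only the seeds of iterations below $i$. Each sample in step (a) of Section~\ref{sec:iter} therefore reproduces the conditional law of $(\omega,x^i)$ given $\cF_t$. The quantity inside the expectation in \eqref{eq:index} has absolute value at most $T$. Thus $\E|\hat I^i_{tje}-I^i_{tje}|\le T/\sqrt M$. Since $\hat I^i_t\cdot(d_t-x_t^\circ)\ge0$ and the coordinates of $d_t-x^\circ_t$ lie in $[-1,1]$,
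\[
\E\sum_tI^i_t\cdot(d_t-x_t^\circ)\ge-\nu .
\]
Both $d_t$ and $x^\circ_t$ are $\cF_t$-measurable. By the tower property, this inequality reads
\begin{equation}\label{eq:dir}
H'(x;d-x^\circ)\ge\delta\,\E\sum_jW_j\sum_t2\big(1+\ell_{t-1,j}(d)\big)\big(z_{tj}(d)-z_{tj}(x^\circ)\big)-\nu .
\end{equation}

For $z\in[0,1]$ we have $\psi(\ell+z)-\psi(\ell)\le2(1+\ell)z$. Hence
\[
\sum_t2\big(1+\ell_{t-1,j}(d)\big)z_{tj}(d)\ge\psi(\ell_j(d)).
\]
Using $2yy'\le y^2/2+2y'^2$ and $\ell_j(x^\circ)\le1$, we also have
\[
\sum_t2\big(1+\ell_{t-1,j}(d)\big)z_{tj}(x^\circ)\le2\big(1+\ell_j(d)\big)\ell_j(x^\circ)\le4\ell_j(x^\circ)+\tfrac12\psi(\ell_j(d)).
\]
The right side of \eqref{eq:dir} is therefore at least $\frac\delta2\Psi(d)-4\delta R^*-\nu$. Concavity gives $H'(x;x^\circ-x)\ge H(x^\circ)-H(x)$. Adding these bounds and using \eqref{eq:comp},
\begin{equation}\label{eq:prog}
H'(x;d-x)\ge\Lambda-H(x)+\tfrac\delta2\Psi(d),\qquad \Lambda:=(1-6\delta)R^*-\lambda-\nu .
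\end{equation}

\emph{Step 2: convergence.} Note that $5\gamma/\delta^2=\delta/8$. By Lemma~\ref{lem:G}(iv) and \eqref{eq:prog},
\[
\Lambda-H(x^{i+1})\le(1-\gamma)\big(\Lambda-H(x^i)\big)+\tfrac{\gamma\delta}8\Psi(x^i)-\tfrac{3\gamma\delta}8\Psi(d^i).
\]
Let $\Gamma_i=\Lambda-H(x^i)+\frac\delta4\Psi(x^i)$. Since $\Psi(x^{i+1})\le(1-\gamma)\Psi(x^i)+\gamma\Psi(d^i)$, it follows that
\[
\Gamma_{i+1}\le(1-\gamma)\big(\Lambda-H(x^i)\big)+(1-\gamma/2)\tfrac\delta4\Psi(x^i).
\]
Either $H(x^i)\ge\Lambda$ for some $i<k$, or $\Gamma_{i+1}\le(1-\gamma/2)\Gamma_i$ for all $i<k$. In the second case $\Gamma_0=\Lambda\in(0,R^*]$, so $\Lambda-H(x^k)\le\Gamma_k\le\delta R^*$. In both cases, Lemma~\ref{lem:G}(iii) shows that for some $i\le k$ the trimmed plan satisfies
\begin{equation}\label{eq:lag}
R(\tilde x^i)-\lambda c(\tilde x^i)\ge H(x^i)\ge(1-\epsilon)R^*-\lambda-\nu .
\end{equation}

\emph{Step 3: the budget.} Take as \emph{candidates} the plans $\tilde x^i$ for $0\le i\le k$ and $\lambda\in\{0,\nu,\dots,\lceil J/\nu\rceil\nu\}$. Let $K$ be their number. They are admissible and include the zero plan. By linear programming duality, the best mixture of candidates with mean cost at most $1$ has reward
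\[
V=\min_{\lambda\ge0}\ \max_{\text{candidates }y}\ \big[R(y)-\lambda c(y)+\lambda\big].
\]
For $\lambda\ge J$, the zero plan makes the maximum at least $J\ge R^*$. For $\lambda<J$, round $\lambda$ up to the grid and apply \eqref{eq:lag}. This gives $V\ge(1-\epsilon)R^*-2\nu$.

Before slot $1$, estimate $R$ and $c$ for each candidate from $\lceil(KJ\kappa/\nu)^2\rceil$ independent simulated runs. Let $\eta_R$ and $\eta_c$ be the largest absolute errors. Bounding each maximum by a sum gives $\E\eta_R\le\nu$ and $\E\eta_c\le\nu/J$. Choose the mixture with the largest estimated reward among those with estimated cost at most $1$. The mixture attaining $V$, scaled by $1/(1+\eta_c)$ with the remaining weight on the zero plan, is among those considered. The chosen mixture thus has true reward at least $V-J\eta_c-2\eta_R$ and true cost at most $1+\eta_c$. In expectation, these are at least $V-3\nu$ and at most $1+\nu/J$.

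Finally, use the zero plan with probability $\nu/J$. Otherwise, draw a candidate from the chosen mixture and run it on the real signals with fresh seeds. The result is an admissible plan with cost at most $1$ and reward at least $V-4\nu\ge(1-\epsilon)R^*-\xi$.

\emph{Step 4: complexity.} Let $F_i$ bound the work needed to compute $x^i$ along one path, or along the rest of a path. In each slot, iteration $i$ makes $M$ such computations. Therefore
\[
F_{i+1}\le(1+MT)\big(F_i+\mathrm{poly}(T,J,|\cE|,k)\big).
\]
Solving this recursion up to $i=k$ and multiplying by the number of runs in Step 3 gives \eqref{eq:time}.

Polynomially many bits of precision suffice. Since $s_t\ge(\delta/2)^T$, the recursion \eqref{eq:rec} and its derivatives amplify rounding errors by a factor whose logarithm is polynomial. Errors in the indices enter the proof exactly as sampling errors do. A trimmed plan can be rounded down, which preserves \eqref{eq:adm} and does not raise its cost. \hfill$\square$

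\section{Proof of Theorem~\ref{thm:round}}\label{apd:round}
We first record three properties of pivotal sampling.
\begin{enumerate}[(P1)]
\item $\E Y_j=p_j$, because every step preserves means.
\item $\Cov(Y_i,Y_j)\le0$ for $i\ne j$. A step that moves both coordinates moves them by opposite amounts, which lowers their expected product. Other steps preserve it.
\item Each prefix sum of $Y$ is the floor or the ceiling of the same prefix sum of $p$. The sum is unchanged while the prefix contains two fractional coordinates, and afterwards at most one of its coordinates can change.
\end{enumerate}

Next, put $a=1/\sqrt{8C}$. We claim that a random variable $U$ with mean $\mu\in[0,C]$ satisfies
\begin{equation}\label{eq:tail}
\E(U-C)^+\le a\big(\Var U+\mu/2\big).
\end{equation}
Let $b=1/(4a)=\sqrt{C/2}\le C$, and let $C'=\mu+b(1-\mu/C)\le C$. For every real $y$ we have $y^+\le a(y+b)^2$. Hence $(U-C)^+\le(U-C')^+\le a(U-\mu+b\mu/C)^2$. The last expression has mean $a(\Var U+\mu^2/(2C))$, which proves \eqref{eq:tail}.

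Include the seeds for $\hat w_{tj}$ in $\cF_t$, and condition on $\cF_T$. The plan and the orders of the packets are then fixed. We show by induction that, at the start of slot $t$,
\begin{equation}\label{eq:inv}
\E A_j=1-\ell_{t-1,j},\qquad \Cov(A_i,A_j)\le0\quad(i\ne j).
\end{equation}
This is clear for $t=1$. Let $A'$ be the flags after the slot. By (P1), $\E[A_j'\mid A]=A_j(1-u_j\bar\zeta_j)$, so $\E A'_j=1-\ell_{t-1,j}-z_{tj}$. The level draws and the trials, real or private, are independent across packets. By (P2), $\Cov(A_i',A_j'\mid A)=\bar\zeta_i\bar\zeta_j\Cov(Y_i,Y_j\mid A)\le0$. The law of total covariance now gives
\[
\Cov(A_i',A_j')\le(1-u_i\bar\zeta_i)(1-u_j\bar\zeta_j)\Cov(A_i,A_j)\le0 .
\]
This proves \eqref{eq:inv}. In particular, packet $j$ is selected with level $e$ with probability $x_{tje}$, which gives the bound on resource use.

Let $S$ be a prefix of the order in slot $t$, and put $U=\sum_{j\in S}u_jA_j$. The number of packets transmitted from $S$ is $\min\{C,\sum_{j\in S}Y_j\}$. The function $\min\{C,\cdot\}$ is affine between consecutive integers. By (P1) and (P3), this number therefore has mean $\min\{C,U\}$ given $A$. By \eqref{eq:inv},
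\[
\E U=\sum_{j\in S}X_j\le C,\qquad \Var U\le\sum_{j\in S}u_j^2(1-\ell_{t-1,j})\ell_{t-1,j}\le\sum_{j\in S}X_j\ell_{t-1,j}.
\]
Let $f_j$ be the probability that $j$ is transmitted in this slot. Then \eqref{eq:tail} yields
\[
\sum_{j\in S}f_j\ge\sum_{j\in S}X_j\big[1-a(\ell_{t-1,j}+\tfrac12)\big]\qquad\text{for every prefix }S.
\]
The numbers $\hat w_{tj}\bar\zeta_j$ are nonnegative and nonincreasing along the order. Summation by parts gives
\begin{equation}\label{eq:slot}
\sum_j\hat w_{tj}\,q_{tj}\ge\sum_j\hat w_{tj}\,q^-_{tj},\qquad q_{tj}:=f_j\bar\zeta_j,\quad q^-_{tj}:=z_{tj}\big[1-a(\ell_{t-1,j}+\tfrac12)\big].
\end{equation}
Here $q_{tj}$ is the conditional probability that $j$ is really delivered in slot $t$.

Now remove the conditioning. Both $q_{tj}$ and $q^-_{tj}$ lie in $[0,1]$ and are $\cF_t$-measurable. Moreover, $\E[W_j\mid\cF_t]=w_{tj}$ and $\E|\hat w_{tj}-w_{tj}|\le1/\sqrt{M'}$. Thus \eqref{eq:slot} implies
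\[
\Phi(\pi)=\E\sum_{t,j}w_{tj}q_{tj}\ge\E\sum_{j}W_j\sum_tq^-_{tj}-\frac{TJ}{\sqrt{M'}}.
\]
On every path, $\sum_tz_{tj}\ell_{t-1,j}\le\ell_j^2/2\le\ell_j/2$. Hence $\sum_tq^-_{tj}\ge(1-a)\ell_j$, and the theorem follows. \hfill$\square$

\section{Proof of Theorem~\ref{thm:hard}}\label{apd:hard}
We use Petrank's theorem on three-dimensional matching with bounded occurrences \cite{petrank}. The input is a set of $3n$ elements and a family of triples, with each element in at most three triples. There is a constant $\alpha\in(0,1)$ for which it is NP-hard to distinguish the following two cases.
\begin{itemize}
\item YES: there are $n$ disjoint triples.
\item NO: every family of disjoint triples has at most $(1-\alpha)n$ members.
\end{itemize}
We may assume that every element lies in some triple. The number $J_0$ of triples then satisfies $n\le J_0\le3n$.

Put $c_1=\alpha/100$. Fix a rational $\rho\in(0,1/2]$ with $3\sqrt\rho\le c_1/4$, and let $c_0=\rho c_1/30$. By taking disjoint copies of the input, we may assume that $n/C$, $J_0/C$ and $\rho n$ are integers, and that $n$ is sufficiently large in terms of $C$. For a set $S$ of triples, let $N_S(u)$ be the number of its members that contain the element $u$.

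\begin{lemma}\label{lem:disc}
Consider a NO input. Let $n'$ be an integer in $[n/2,n]$, let $r=\lfloor Cn/n'\rfloor$, and let $u_1,\dots,u_r$ be independent uniform elements. Every set $S$ of at most $n'$ triples satisfies
\[
\E\Big(C-\sum_{l=1}^rN_S(u_l)\Big)^+\ge c_1\sqrt C .
\]
\end{lemma}
\begin{proof}
Suppose that a set $S'$ of $n$ triples leaves $b$ elements uncovered. Since $N_{S'}$ has mean one, $\sum_u(N_{S'}(u)-1)^+=b$. Deleting at most $b$ triples therefore makes $S'$ disjoint, so $b\ge\alpha n$. Hence every set of at most $n$ triples misses at least a fraction $\alpha/3$ of the elements.

Enlarging $S$ can only lower the expectation in the lemma, so assume $|S|=n'$. Then $N_S(u_l)\in[0,3]$ has mean $\mu=n'/n\in[1/2,1]$. Its variance satisfies $\alpha/12\le\sigma^2\le2$. Let $Z=\sum_l(N_S(u_l)-\mu)$. We have $\E Z^2=r\sigma^2$ and $\E Z^4\le9r\sigma^2+3r^2\sigma^4\le16r^2\sigma^2$. H\"older's inequality gives
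\[
\E|Z|\ge\frac{(\E Z^2)^{3/2}}{(\E Z^4)^{1/2}}\ge\frac{\sigma^2\sqrt r}4 .
\]
Since $r\mu\le C\le r$, the expectation in the lemma is at least $\E(-Z)^+=\E|Z|/2\ge\alpha\sqrt C/96$.
\end{proof}

In each case we construct, in polynomial time, an instance and a number $v\ge1$ such that
\begin{equation}\label{eq:gap}
\text{YES}\Rightarrow\Phi^*\ge v,\qquad\qquad \text{NO}\Rightarrow\Phi^*\le(1-2c_0/\sqrt C)\,v .
\end{equation}
This proves the theorem. Indeed, run the assumed policy with $\xi=c_0/(2\sqrt C)$. On a YES input it obtains at least $(1-\frac32c_0/\sqrt C)v$. Its average over polynomially many simulated runs therefore separates the two cases with high probability.

(Part (A)) There is one predicted packet for each triple. It is predicted to arrive in slot $D+1$, where $D=n/C$, and it can be pre-served in slots $1,\dots,D$. In slot $D+1$, independent uniform elements $u_1,\dots,u_C$ are revealed. Call the draw \emph{clean} if no triple contains both $u_l$ and $u_{l'}$ for some $l\ne l'$. An element shares a triple with at most seven elements, itself included. The draw is thus clean with probability at least $1-2C^2/n$.

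If the draw is not clean, nothing is requested. If it is clean, the packets whose triples contain some $u_l$ are requested, and unpredicted packets arrive to bring the total to $3C$. These requests can be served in slots $D+1$ and $D+2$.

The pre-served set $S$ has at most $n$ members and is independent of the draw. On a clean draw, the largest possible number of requests met is
\[
\min\Big\{3C,\ 2C+\sum_lN_S(u_l)\Big\}=3C-\Big(C-\sum_lN_S(u_l)\Big)^+ .
\]
For a YES input, pre-serving $n$ disjoint triples gives $\Phi^*\ge3C(1-2C^2/n)$. For a NO input, Lemma~\ref{lem:disc} with $n'=n$ gives $\Phi^*\le3C-c_1\sqrt C$. Thus \eqref{eq:gap} holds with $v=3C-c_1\sqrt C/2$.

(Part (B)) There is one requested packet for each triple. In the first $(J_0-n)/C$ slots, every packet has success probability $1$. These slots are followed by rounds $i=0,\dots,\rho n-1$. Put
\[
r_i=\Big\lfloor\frac{Cn}{n-i}\Big\rfloor\in[C,2C],\qquad M_i=(3n)^{r_i},\qquad \theta_i=\frac1{CM_i}.
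\]
Round $i$ has one slot for each of the $M_i$ tuples $(u_1,\dots,u_{r_i})$ of elements. In that slot, a packet is \emph{reachable} if its triple contains some $u_l$. Reachable packets have success probability $\theta_i$, and the others have $0$. For fixed $C$, the instance has polynomial size. A round delivers at most one packet in expectation. Define the loss of a policy as $\mathcal L=J_0-n+\rho n-\Phi(\pi)\ge0$.

\emph{YES inputs.} Use the initial slots to deliver all packets except those of $n$ disjoint triples, and call these $n$ packets active. In each later slot, give every active reachable packet a trial with success probability $\theta_i$. Make as many of these trials real as the capacity allows, and use private coins for the rest. A success of either kind makes the packet inactive. The active flags then evolve independently.

In round $i$, a packet is reachable in at most $M_ir_i/n$ slots. It therefore becomes inactive in that round with conditional probability at most $r_i/(Cn)\le1/(n-i)$. So it is active throughout round $i$ with probability at least $p_i=(n-i-1)/n\ge1-\rho$.

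In all but a fraction $2C^2/n$ of the round's slots, the elements $u_l$ lie in distinct members of the disjoint family. In such a slot, the number of active reachable packets stochastically dominates a binomial variable $Z_i$ with parameters $r_i$ and $p_i$. We have
\[
C-\E Z_i\le\min\{1,C\rho\}+2C/n\le\sqrt{C\rho}+2C/n,\qquad \Var Z_i\le2C\rho .
\]
Hence $\E(C-Z_i)^+\le3\sqrt{C\rho}+2C/n$. The round thus delivers at least $1-3\sqrt{\rho/C}-4C^2/n$ packets in expectation, and
\begin{equation}\label{eq:yes}
\mathcal L\le\frac{\rho c_1n}{4\sqrt C}+4C^2 .
\end{equation}

\emph{NO inputs.} Fix any policy. Write the number of undelivered packets at the start of round $i$ as $n-i+b_i$, and let $Y_i$ be the number delivered in that round. Then $b_0\ge0$, $b_{i+1}=b_i+1-Y_i$, and $\mathcal L=\E b_{\rho n}$.

Given the past, $Y_i$ is stochastically dominated by a binomial variable with mean $1$. Its conditional mean is thus at most $1$, and its conditional second moment is at most $2$. By the Doob decomposition, $b_i$ is the sum of a nonnegative nondecreasing process and a martingale that starts at $0$ and has variance at most $2\rho n\le n$. It follows that $\E b_i^+\le\mathcal L+\sqrt n$.

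Let $S$ be the undelivered set at the start of round $i$. Summing over the slots of the round,
\[
\E[Y_i\mid\text{past}]\le\frac1C\,\E_u\min\Big\{C,\sum_{l=1}^{r_i}N_S(u_l)\Big\}\le1-\frac{c_1}{\sqrt C}+\frac{2b_i^+}n ,
\]
where $\E_u$ averages over the tuples. For the last step, remove $b_i^+$ triples from $S$ and apply Lemma~\ref{lem:disc} with $n'=n-i$. Each removed triple contributes $r_i/n\le2C/n$ to the mean of the sum. Adding over the rounds gives $\mathcal L\ge\rho c_1n/\sqrt C-2\rho(\mathcal L+\sqrt n)$. Since $2\rho\le1$,
\begin{equation}\label{eq:no}
\mathcal L\ge\frac{\rho c_1n}{2\sqrt C}-\frac{\sqrt n}2 .
\end{equation}

For large $n$, the bounds \eqref{eq:yes} and \eqref{eq:no} differ by at least $\rho c_1n/(5\sqrt C)$. Let $v$ be $J_0-n+\rho n$ minus the right side of \eqref{eq:yes}. Then $1\le v\le3n$, and \eqref{eq:gap} follows because $2c_0=\rho c_1/15$. \hfill$\square$

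\end{document}
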